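# Typical error bounds for conic subsmooth inequalities: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a locally Lipschitz conic subsmooth inequality in $n$ real variables has a stable error bound at *every* solution after almost every affine perturbation. We grade subsmoothness by an order $\alpha\in[0,1)$, the usual notion being $\alpha=0$. Suppose that the ordering cone has nonempty interior and that the perturbations act in an interior direction. Then the answer is affirmative for all functions of order $\alpha$ if and only if $\alpha\ge (n-1)/(n+1)$. Below this threshold, almost every perturbation has Hölder error bounds of all orders less than $1/(n(1-\alpha))$, and this number cannot be increased. For a cone with nonempty interior in a closed subspace of codimension $k$, $1\le k\le n$, the threshold is $(n-k)/(n-k+2)$. For the standard cones of optimization and positive $\beta$ below the threshold, there are nonempty open sets of $C^{1,\beta}$ inequalities that all have solutions without an error bound.

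**Mathematics Subject Classification.** 49J52, 49J53, 90C31, 58K05.

**Keywords.** Conic inequality; error bound; subsmoothness; Sard theorem; transversality.

## 1. Introduction

Let $Y\neq\{0\}$ be a Banach space ordered by a closed convex pointed cone $C$, and let $F:\mathbb R^n\to Y$ be locally Lipschitz. Consider the conic inequality

$$F(x)\le_C 0, \tag{CIE}$$

with solution set $S(F)$. Given $\gamma\in(0,1]$, we say that $F$ has an *error bound of order $\gamma$* at $\bar x\in S(F)$ if there are $\tau,\delta>0$ with

$$d(x,S(F))\le \tau\, d(F(x),-C)^\gamma\qquad\forall x\in B(\bar x,\delta). \tag{1.1}$$

When $\gamma=1$ we simply speak of an error bound.

Error bounds go back to Hoffman [11]. Since data are rarely exact, much work has gone into deciding when they survive perturbation. Luo and Tseng [15] treated linear systems in 1994, Ngai, Kruger and Théra [18] convex inequalities in 2010, and Zheng and Wei [25] scalar subsmooth inequalities in 2012. In 2019, Zheng and Ng [23] treated conic subsmooth inequalities. For locally Lipschitz data between Asplund spaces and a cone with nonempty interior, they characterized stability under subsmooth perturbations by the condition that $0$ is not a boundary point of a suitable subdifferential. Further criteria and radii of stability can be found in [9, 10, 13, 20, 24].

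The local criteria in these papers test one given solution of one given inequality. With inexact data, one also needs to know whether the test is typically passed at all solutions at once. For highly smooth constraints, Sard's theorem gives this for almost every right-hand side (Spingarn and Rockafellar [19]), and there are analogues for semialgebraic and tame data [3, 12]. For $C^1$ data, Whitney's example [21] shows that Sard's theorem is unavailable. It is then natural to perturb the linear part too, as in [23, Thm. 4.8]:

$$F(x)\le_C(\langle p,x\rangle+t)\,e_0,\qquad e_0\in\operatorname{int}(C). \tag{1.2}$$

For a scalar $C^2$ function this succeeds in every dimension, by Sard's theorem for the gradient.

We determine exactly how much subsmoothness is needed. Let $\gamma(n,\alpha)$ be the supremum of those $\gamma\in(0,1]$ such that, for every $\alpha$-subsmooth $F$ (Definition 3.1) and almost every $(p,t)$, inequality (1.2) has an error bound of order $\gamma$ at every solution. Theorems 4.1 and 4.2 give

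$$\gamma(n,\alpha)=\begin{cases}\dfrac1{n(1-\alpha)}&\text{if }\ 0\le\alpha<\dfrac{n-1}{n+1},\\[3mm] 1&\text{if }\ \dfrac{n-1}{n+1}\le\alpha<1.\end{cases} \tag{1.3}$$

In the second case the error bounds have order $1$ and are stable. In the plane, for example, the exponent rises from $1/2$ towards $3/4$ and jumps to $1$ at $\alpha=1/3$. The first case gives Hölder error bounds without the analytic structure on which they usually rest [14].

We also find the threshold for cones with empty interior, and prove that the failure below the threshold withstands small nonlinear perturbations. For scalar $C^1$ inequalities in two or more variables, no fixed probability law of $C^1$ perturbations makes error bounds almost sure for all data.

Some of the methods have well-known ancestors. Counting cubes that contain nearly critical points is the idea of Bulinskaya's lemma [1, 6, 17] and of quantitative Sard theory [22]. For differentiable data, the positive result above the threshold is essentially that argument. For one-sided smoothness we use a version of Minty's shear [16] adapted to each scale. The counterexamples combine the ordering of critical values along an arc, as in [21], with a renormalization inspired by the blenders and parablenders of dynamical systems [2, 4]. To our knowledge, formula (1.3), the sharpness of the thresholds and the robust failure of error bounds are new, even for a single differentiable inequality.

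Section 2 reduces (CIE) to scalar conditions. Section 3 contains the estimates and the construction. The main results are in Section 4.

## 2. Preliminaries

We write $|\cdot|$ for Euclidean norms, $B(x,r)$ and $B[x,r]$ for open and closed balls, and $B:=B[0,1]$. The letter $c$ denotes positive constants that do not depend on the scale under consideration. An *$r$-cube* is a closed cube of the grid $r\mathbb Z^n$, and $c_Q$ is the centre of the cube $Q$.

For a locally Lipschitz function $\phi$, let $\phi^\circ$ and $\partial\phi$ be its Clarke directional derivative and subdifferential. The multifunction $\partial\phi$ is locally bounded and has closed graph. We use the usual sum and chain rules [7].

For $0<\beta\le1$, $C^{1,\beta}$ is the class of maps with locally $\beta$-Hölder derivative. We let $\|P\|_{1,\beta}$ be the sum of the suprema of $\|P\|$ and $\|\nabla P\|$ and the $\beta$-Hölder constant of $\nabla P$, all taken on $B[0,2]$. For $0\le\alpha<1$, a $C^1$ map $H$ is of class $c^{1,\alpha}$ if $\|\nabla H(u)-\nabla H(x)\|=o(|u-x|^\alpha)$ as $|u-x|\to0$, uniformly on compact sets. Thus $c^{1,0}=C^1$, and $C^{1,\beta}\subset c^{1,\alpha}$ for $\beta>\alpha$.

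Let $C^+$ be the dual cone of $C$ and $V:=\operatorname{cl}(C-C)$. Put

$$k=k(C):=\begin{cases}\operatorname{codim}V&\text{if $C$ has nonempty interior in $V$},\\ \infty&\text{otherwise.}\end{cases}$$

So $k=0$ means $\operatorname{int}(C)\ne\emptyset$. Suppose $k<\infty$. Fix a basis $e_1,\dots,e_k$ of a complement of $V$, and let $\pi:Y\to\mathbb R^k$ be the corresponding coordinate map, with kernel $V$. Fix $e_0$ in the interior of $C$ relative to $V$, and set

$$\Lambda:=\{y^*\in C^+:\ \langle y^*,e_0\rangle=1,\ \langle y^*,e_i\rangle=0\ (1\le i\le k)\},\qquad \xi(y):=\max_{y^*\in\Lambda}\langle y^*,y\rangle .$$

The set $\Lambda$ is nonempty and weak\*-compact. Finally, put

$$E:=\operatorname{span}\{e_0,\dots,e_k\},\qquad H_F:=\pi\circ F,\qquad \phi_F:=\xi\circ F.$$

If $k=0$, terms containing $\pi$ or $H_F$ are omitted. If $C=\{0\}$, those containing $e_0$, $\xi$ or $\phi_F$ are omitted. Subtracting $\sum_{i=0}^k g_ie_i$ from $F$ subtracts $g_0$ from $\phi_F$ and $(g_1,\dots,g_k)$ from $H_F$.

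**Lemma 2.1.** *If $k<\infty$, there is $c>0$ such that*

$$c^{-1}d(y,-C)\le|\pi y|+[\xi(y)]_+\le c\,d(y,-C)\qquad\forall y\in Y.$$

*Proof.* The middle expression is Lipschitz and vanishes on $-C$, which gives the second inequality. By separation in $V$, a vector $v\in V$ belongs to $-C$ exactly when $\xi(v)\le0$. Hence $y-\sum_{i\ge1}(\pi y)_ie_i-[\xi(y)]_+e_0\in-C$, which gives the first. □

Call a set *$s$-negligible* if it is empty, in the case $s\le0$, or has zero Hausdorff measure $\mathcal H^s$, in the case $s>0$. This property is preserved by countable unions, by locally Lipschitz maps and by increasing $s$.

**Lemma 2.2.** *Let $\Sigma(\ell)\subset\mathbb R^n$ depend on a parameter $\ell$ in a measure space, and suppose that the number $N_r(\ell)$ of $r$-cubes meeting $\Sigma(\ell)$ is measurable. If $\int N_r=o(r^{-s})$ as $r\to0$, then $\Sigma(\ell)$ is $s$-negligible for almost every $\ell$.*

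*Proof.* By Fatou's lemma along $r=2^{-j}$, we have $\liminf r^{\max\{s,0\}}N_r(\ell)=0$ almost everywhere. For $s>0$ this gives $\mathcal H^s(\Sigma(\ell))=0$. For $s\le0$ it gives $N_r(\ell)=0$ for some $r$. □

## 3. Subsmooth functions of order $\alpha$

**Definition 3.1.** Let $0\le\alpha<1$ and let $\Omega\subset\mathbb R^n$ be open. A locally Lipschitz function $F:\Omega\to Y$ is *$\alpha$-subsmooth* if for all $\bar x\in\Omega$ and $\varepsilon>0$ there is $\delta>0$ such that

$$\langle x^*,u-x\rangle\le\langle y^*,F(u)-F(x)\rangle+\varepsilon|u-x|^{1+\alpha} \tag{3.1}$$

for all $u,x\in B(\bar x,\delta)$, all unit vectors $y^*\in C^+$ and all $x^*\in\partial(y^*\circ F)(x)$. For real-valued functions we take $C=\mathbb R_+$.

By [23, Lem. 2.5], a locally Lipschitz function that is quasi-subsmooth at every point in the sense of [23] is $0$-subsmooth. Maps of class $c^{1,\alpha}$ are $\alpha$-subsmooth. So are locally Lipschitz $C$-convex functions and their compositions with inner maps of class $c^{1,\alpha}$. In the scalar case, the definition is the "little-o" form of the lower-$C^{1,\alpha}$ property of Daniilidis and Malick [8].

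**Proposition 3.2.** *If $k<\infty$ and $F$ is $\alpha$-subsmooth, then $H_F$ is of class $c^{1,\alpha}$ and $\phi_F$ is $\alpha$-subsmooth.*

*Proof.* The components of $\pi$ and their negatives belong to $C^+$. So each component $g$ of $H_F$ satisfies, locally,

$$|g(u)-g(x)-\langle x^*,u-x\rangle|\le\varepsilon|u-x|^{1+\alpha}\qquad\forall x^*\in\partial g(x).$$

Thus $g$ is differentiable. Apply this inequality to the pairs $(x,u)$, $(x,u+v)$ and $(u,u+v)$, where $|v|=|u-x|$. This gives $|\nabla g(u)-\nabla g(x)|\le6\varepsilon|u-x|^\alpha$ locally, as required.

Next let $g=y^*\circ F$ with $y^*$ a unit vector in $C^+$. Apply (3.1) at $\lambda u+(1-\lambda)v$, once towards $u$ and once towards $v$, and average:

$$g(\lambda u+(1-\lambda)v)\le\lambda g(u)+(1-\lambda)g(v)+2\varepsilon\lambda(1-\lambda)|u-v|^{1+\alpha}.$$

Since $\Lambda$ is a bounded subset of $C^+$, the maximum $\phi:=\phi_F$ satisfies the same inequality with $c\varepsilon$ in place of $2\varepsilon$. Hence, for $v$ near $x$ and $0<\lambda<1$,

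$$\frac{\phi(v+\lambda(u-x))-\phi(v)}{\lambda}\le\phi(v+u-x)-\phi(v)+c\varepsilon|u-x|^{1+\alpha}.$$

Therefore $\phi^\circ(x;u-x)\le\phi(u)-\phi(x)+c\varepsilon|u-x|^{1+\alpha}$, which proves the assertion. □

Adapting [23, Thm. 4.7(ii)] to (CIE), we say that $F$ has a *stable error bound* at $\bar x\in S(F)$ if there are $\tau,\eta>0$ with the following property. Every $0$-subsmooth $G$ with $G(\bar x)=F(\bar x)$ and

$$\limsup_{x\to\bar x}\frac{\|G(x)-F(x)\|}{|x-\bar x|}<\eta$$

has an error bound at $\bar x$ with constant $\tau$.

For $k<\infty$, call $\bar x\in S(F)$ *singular* if

$$0\in\lambda\,\partial\phi_F(\bar x)+\nabla H_F(\bar x)^{\top}\mu \tag{3.2}$$

for some $(\lambda,\mu)\in\mathbb R_+\times\mathbb R^k$ with $\max\{\lambda,|\mu|\}=1$ and $\lambda\phi_F(\bar x)=0$. Let $\Sigma(F)$ be the set of singular solutions. For $k=0$, $F(\bar x)=0$ and quasi-subsmooth $F$, nonsingularity is the condition $0\notin\operatorname{cl}(\partial_CF(\bar x))$ of [23]; see Lemma 2.6 and Proposition 3.7 there. The next result is a variant of [23, Thm. 4.4].

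**Proposition 3.3.** *If $k<\infty$ and $F:\mathbb R^n\to Y$ is $0$-subsmooth, then $F$ has a stable error bound at every $\bar x\in S(F)\setminus\Sigma(F)$.*

*Proof.* The admissible pairs $(\lambda,\mu)$ form a compact set. So, for some $a>0$, all the sets in (3.2) are at distance at least $3a$ from $0$. Let $G$ be as in the definition. Then $\|\nabla H_G(\bar x)-\nabla H_F(\bar x)\|\le c\eta$. By Proposition 3.2, each $x^*\in\partial\phi_G(\bar x)$ satisfies

$$\langle x^*,v\rangle\le\liminf_{t\downarrow0}\frac{\phi_G(\bar x+tv)-\phi_G(\bar x)}{t}\le\phi_F^\circ(\bar x;v)+c\eta|v|\qquad\forall v.$$

Thus $\partial\phi_G(\bar x)\subset\partial\phi_F(\bar x)+c\eta B$. Choose $\eta$ with $2c\eta\le a$, and put $\psi:=|H_G|+[\phi_G]_+$. Upper semicontinuity and the sum and chain rules give $d(0,\partial\psi(u))\ge a$ for all $u\notin S(G)$ near $\bar x$.

For $x$ near $\bar x$, let $u$ minimize $\psi+\frac a2|\cdot-x|$. Then $|u-x|\le2\psi(x)/a$, so $u$ is also near $\bar x$. Since $d(0,\partial\psi(u))\le a/2$, we have $u\in S(G)$. Now apply Lemma 2.1. □

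For the rest of this section, $W$ is a $q$-dimensional subspace of $\mathbb R^n$, $0\le q\le n$, with Lebesgue measure $\operatorname{vol}_q$ (the unit mass if $q=0$). The subdifferential of a subsmooth function can be large on a very small cube. The next lemma shows that on average it is no larger than for a function with $\alpha$-Hölder gradient.

**Lemma 3.4.** *Let $\phi:\Omega\to\mathbb R$ be $\alpha$-subsmooth, let $K\subset\Omega$ be compact, and let $W=\mathbb R^q\times\{0\}$. For each $r$-cube $Q$ meeting $K$, put*

$$A_Q:=\{p\in W:\ d(p,\partial\phi(Q\cap K))\le r^\alpha\}.$$

*Then $\sum_Q\operatorname{vol}_q(A_Q)\le c\,r^{q\alpha-n}$ for $0<r\le1$.*

*Proof.* By compactness, (3.1) holds for all $u,x\in K$ with some constant $\kappa$ in place of $\varepsilon$. Adding two such inequalities gives

$$\langle x^*-u^*,x-u\rangle\ge-2\kappa|x-u|^{1+\alpha}\qquad\forall x^*\in\partial\phi(x),\ u^*\in\partial\phi(u). \tag{3.3}$$

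Put $\lambda:=r^{\alpha-1}$. We claim that the overlap of the translates $A_Q+\lambda c_Q$ is bounded independently of $r$.

Suppose that $p+\lambda c_Q=p'+\lambda c_{Q'}$, with $p\in A_Q$, $p'\in A_{Q'}$ and $D:=|c_Q-c_{Q'}|\ge2\sqrt n\,r$. Choose $x\in Q\cap K$ and $u\in Q'\cap K$ with subgradients within $r^\alpha$ of $p$ and $p'$, respectively. Then $|(x-u)-(c_Q-c_{Q'})|\le D/2$, and (3.3) yields

$$\frac{\lambda D^2}2\le\lambda\langle c_Q-c_{Q'},x-u\rangle=-\langle p-p',x-u\rangle\le2\kappa(2D)^{1+\alpha}+4r^\alpha D\le(8\kappa+4)D^{1+\alpha}.$$

Hence $(D/r)^{1-\alpha}\le16\kappa+8$, which proves the claim.

Divide the cubes into $O(r^{q-n})$ groups according to the last $n-q$ coordinates of their centres. Within a group, the sets $A_Q+\lambda c_Q$ lie in a ball of radius $c\lambda$ in a single translate of $W$. Their measures therefore sum to at most $c\lambda^q$. Finally, $r^{q-n}\lambda^q=r^{q\alpha-n}$. □

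**Proposition 3.5.** *Let $\phi:\Omega\to\mathbb R$ be $\alpha$-subsmooth, and put $s:=n-1-(q+1)\alpha$. For almost every $(p,t)\in W\times\mathbb R$, the function $h:=\phi-\langle p,\cdot\rangle-t$ has the following properties.*

*(i) The set $\{x\in\Omega:\ h(x)=0,\ 0\in\partial h(x)\}$ is $s$-negligible.*

*(ii) If $s>0$ and $\Omega=\mathbb R^n$, then for every $R>0$ there are $c>0$ and $\delta\in(0,1)$ such that*

$$h(x)\ge c\,\frac{d(x,S(h))^{\,n-q\alpha}}{\log^2 d(x,S(h))}\qquad\text{whenever }|x|\le R\text{ and }0<d(x,S(h))<\delta.$$

*Proof.* After a rotation we may assume $W=\mathbb R^q\times\{0\}$.

(i) Fix a compact set $K\subset\Omega$. For an $r$-cube $Q$, let $Z_Q$ be the compact set of all $(p,t)$ for which the set in (i) meets $Q\cap K$. Its projection to $W$ lies in $A_Q$. Suppose $(p,t),(p,t')\in Z_Q$, with corresponding points $x,u$. Then

$$t'-t=\phi(u)-\phi(x)-\langle p,u-x\rangle .$$

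Since $p$ is a subgradient at both points, (3.1) gives $|t-t'|=o(r^{1+\alpha})$, uniformly in $Q$ and $p$. By Lemma 3.4,

$$\sum_Q\operatorname{vol}_{q+1}(Z_Q)=o(r^{1+\alpha+q\alpha-n})=o(r^{-s}).$$

Apply Lemma 2.2, and exhaust $\Omega$ by countably many compact sets.

(ii) It suffices to consider integers $R$. Take $K=B[0,R+1]$, $r=2^{-j}$ and $\eta_j:=j^{-2}r^{n-q\alpha}$. Since $s>0$, we have $\eta_j\le r^{1+\alpha}$. Put $m_Q(p):=\min_Q(\phi-\langle p,\cdot\rangle)$ and

$$Z_j:=\bigcup_Q\{(p,t):\ p\in A_Q,\ \ 0\le m_Q(p)-t\le\eta_j\}.$$

By Lemma 3.4, $Z_j$ has measure at most $c/j^2$. By the Borel–Cantelli lemma, almost every $(p,t)$ lies in only finitely many $Z_j$. We claim that, if $(p,t)\notin Z_j$ and $|x|\le R$, then

$$d(x,S(h))>(1+\sqrt n)\,r\quad\Longrightarrow\quad h(x)>\eta_j. \tag{3.4}$$

Suppose that the left side holds and $h(x)\le\eta_j$. Let $z$ minimize $h+r^\alpha|\cdot-x|$ on $B[x,r]$. On the boundary of this ball the function exceeds $r^{1+\alpha}\ge h(x)$, so $z$ is an interior point. Hence $d(p,\partial\phi(z))\le r^\alpha$ and $h(z)\le\eta_j$. If $Q$ is an $r$-cube containing $z$, then $p\in A_Q$. Moreover $Q$ misses $S(h)$, so $0<m_Q(p)-t\le\eta_j$. Thus $(p,t)\in Z_j$, a contradiction.

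To finish, apply (3.4) with the least $j$ such that $(1+\sqrt n)2^{-j}<d(x,S(h))$. □

We now construct functions for which these estimates are optimal. Let

$$\mathcal A:=\{\langle p,\cdot\rangle+t:\ p\in W,\ |p|\le1,\ |t|\le1\},$$

and fix numbers $\beta,\sigma$ with

$$0<\beta<1,\qquad 0<\sigma<n-1-(q+1)\beta. \tag{3.5}$$

**Lemma 3.6.** *There are $\rho\in(0,1/16)$, an integer $m\ge\rho^{-\sigma}$, finitely many points $a_i\in B[0,1/8]$ at mutual distances at least $3\rho$, and affine functions $\ell_i$ with gradients in $W$, with the following property. For each $\ell\in\mathcal A$, at least $m$ indices $i$ satisfy*

$$|\ell(a_i)-\ell_i(a_i)|\le\tfrac12\rho^{1+\beta},\qquad|\nabla\ell-\nabla\ell_i|\le\tfrac14\rho^\beta. \tag{3.6}$$

*Proof.* Put $m:=\lceil\rho^{-\sigma}\rceil$. Choose a $\frac14\rho^\beta$-net $\mathcal P$ of the unit ball of $W$ with $O(\rho^{-q\beta})$ elements. Choose $-2=t_1<\dots<t_J=2$ with gaps at most $\frac14\rho^{1+\beta}$ and $J=O(\rho^{-1-\beta})$.

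The grid $3\rho\mathbb Z^n\cap[0,1/(8\sqrt n)]^n$ has at least $c\rho^{-n}$ points. List them along a path whose consecutive points are at distance $3\rho$. By (3.5), $mJ\operatorname{card}\mathcal P=o(\rho^{-n})$. So for small $\rho$ we can assign to each $\bar p\in\mathcal P$ its own $m$ blocks of $J$ consecutive points, all blocks being disjoint. If $a_i$ is the $l$-th point of a block assigned to $\bar p$, put $\ell_i:=\langle\bar p,\cdot\rangle+t_l$.

Given $\ell=\langle p,\cdot\rangle+t\in\mathcal A$, choose $\bar p\in\mathcal P$ with $|p-\bar p|\le\frac14\rho^\beta$. Along each of its blocks, the numbers

$$\ell(a_i)-\ell_i(a_i)=\langle p-\bar p,a_i\rangle+t-t_l$$

start positive, end negative, and change by at most $\rho^{1+\beta}$ at each step. So each block contains an index satisfying (3.6). □

With these data, put $r_j:=\rho^j$ and $\varepsilon_0:=\frac12\rho^{1+\beta}$. Let $(\omega_j)$ be a sequence with

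$$\omega_0=1,\qquad\rho^\beta\omega_j\le\omega_{j+1}\le\omega_j,\qquad\omega_j\to0. \tag{3.7}$$

Let $\mathcal G$ be the set of all $g\in C^1(B)$ such that $\nabla g(B)\subset W$, $|g(0)|\le1$, $|\nabla g(0)|\le1$, and

$$|\nabla g(x)-\nabla g(u)|\le\varepsilon_0\omega_j\qquad\text{whenever }|x-u|\le r_j,\ j\ge0.$$

Note that $\mathcal A\subset\mathcal G$.

**Proposition 3.7.** *There is $f\in C^1(\mathbb R^n)$, supported in $B$, with the following properties.*

*(i) For every $g\in\mathcal G$ there is a set $K_g\subset B$ of Hausdorff dimension at least $\sigma$, each point of which is the limit of a sequence $(u_j)$ satisfying*

$$B[u_j,r_j/16]\subset\{x\in B:\ f(x)>g(x)\} \tag{3.8}$$

*and $(f-g)(u_j)\le7r_j\omega_j$.*

*(ii) If $\omega_j=r_j^\beta$ for all $j$, then $f\in C^{1,\beta}$. In this case, for every $g\in\mathcal A$ and all large $j$, there is also a point $u_j$ satisfying (3.8) and $(f-g)(u_j)\le3j^2r_j^{1+\beta+\sigma}$.*

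*Proof. Step 1: good words.* We consider finite words $w$ in the indices $i$ of Lemma 3.6. Define points $x_w$ and affine functions $L_w$ by $x_\emptyset=0$, $L_\emptyset=0$ and, for $w$ of length $j$,

$$x_{wi}:=x_w+r_ja_i,\qquad L_{wi}(x):=L_w(x)+r_j\omega_j\,\ell_i\Big(\frac{x-x_w}{r_j}\Big).$$

Put $B_w:=B[x_w,r_j]$. Then $B_{wi}\subset B_w$, and distinct words of equal length give disjoint balls. For $g\in\mathcal G$, set

$$g_w(z):=\frac{(g-L_w)(x_w+r_jz)}{r_j\omega_j}\qquad(z\in B).$$

Call $w$ *good for $g$* if $|g_v(0)|\le1$ and $|\nabla g_v(0)|\le1$ for every prefix $v$ of $w$, including $w$ itself. The empty word is good.

Let $w$ be good for $g$, and let $\ell\in\mathcal A$ be the affine function tangent to $g_w$ at $0$. By the definition of $\mathcal G$, both $|g_w-\ell|$ and $|\nabla g_w-\nabla\ell|$ are at most $\varepsilon_0$ on $B$. In particular, $|g_w|\le3$ on $B$. Moreover,

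$$g_{wi}(z)=\frac{\omega_j}{\rho\,\omega_{j+1}}(g_w-\ell_i)(a_i+\rho z).$$

If $i$ satisfies (3.6), then (3.7) gives

$$|g_{wi}(0)|\le\rho^{-1-\beta}\big(\varepsilon_0+\tfrac12\rho^{1+\beta}\big)=1,\qquad|\nabla g_{wi}(0)|\le\rho^{-\beta}\big(\varepsilon_0+\tfrac14\rho^\beta\big)\le1.$$

Thus every good word has at least $m$ good one-letter extensions.

*Step 2: the function $f$.* Fix $z_0$ with $|z_0|=1/2$. For $\theta\in[-3,3]$, choose a smooth function $b_\theta$ supported in the interior of $B$, with $C^2$ norm bounded independently of $\theta$, such that

$$b_\theta(z)=\begin{cases}\ell_i(z)&\text{on }B[a_i,\rho]\text{, for each }i,\\ 4&\text{on }B[-z_0,1/8],\\ \theta+8|z-z_0|^2&\text{on }B[z_0,1/8].\end{cases}$$

Let $\mathcal T$ be the set of words that are good for at least one $g\in\mathcal G$. Given any numbers $\theta_w\in[-3,3]$, define

$$f_j(x):=\sum_{w\in\mathcal T,\ |w|=j}r_j\omega_j\,b_{\theta_w}\Big(\frac{x-x_w}{r_j}\Big),\qquad f:=\sum_{j\ge0}f_j .$$

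The summands of $f_j$ have disjoint supports, so

$$\|\nabla^lf_j\|_\infty\le c\,\omega_jr_j^{1-l}\qquad(l=0,1,2). \tag{3.9}$$

For $w\in\mathcal T$ of length $j$, we have $f_0+\dots+f_{j-1}=L_w$ on $B_w$.

To see that $f\in C^1$, fix $j\le l$ and a point $x$. The gradient of $f_j+\dots+f_l$ vanishes at $x$ unless $x\in B_w$ for some $w\in\mathcal T$ of length $j$. In that case, let $v\in\mathcal T$ be the longest word of length at most $l$ with $x\in B_v$. The gradient then equals $\nabla L_v-\nabla L_w+\nabla f_{|v|}(x)$. Choose $g$ for which $v$ is good. Then

$$|\nabla L_v-\nabla L_w|\le|\nabla L_v-\nabla g(x_v)|+|\nabla g(x_v)-\nabla g(x_w)|+|\nabla g(x_w)-\nabla L_w|\le3\omega_j .$$

So $\|\nabla(f_j+\dots+f_l)\|_\infty\le c\omega_j\to0$, and the series converges in $C^1$.

The functions $f_l$ with $l>j$ vanish on the balls $x_w+r_jB[\pm z_0,1/8]$. Hence, if $w$ has length $j$ and is good for $g$,

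$$(f-g)(x_w+r_jz)=r_j\omega_j\,(b_{\theta_w}-g_w)(z)\qquad\forall z\in B[\pm z_0,1/8]. \tag{3.10}$$

*Step 3: proof of (i).* Starting from the empty word, repeatedly select $m$ good extensions of each selected word. Let $K_g$ consist of the intersection points of the resulting nested sequences of balls. Give each selected ball of generation $j$ the mass $m^{-j}\le r_j^\sigma$. A ball of radius $r_j$ meets a bounded number of these disjoint balls. The mass distribution principle therefore gives $\dim_{\mathcal H}K_g\ge\sigma$.

Let $\bar x\in K_g$, and let $w$ be the selected word of length $j$ with $\bar x\in B_w$. Put $u_j:=x_w-r_jz_0$. By (3.10) and $|g_w|\le3$, we have $r_j\omega_j\le f-g\le7r_j\omega_j$ on $B[u_j,r_j/8]$. This proves (i), for every choice of the $\theta_w$.

*Step 4: proof of (ii).* Let $\omega_j=r_j^\beta$. By (3.9),

$$|\nabla f(x)-\nabla f(u)|\le c\sum_j\min\{r_j^\beta,\ r_j^{\beta-1}|x-u|\}\le c|x-u|^\beta .$$

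We now choose the $\theta_w$, separately for each length $j$. The notion of a good word does not depend on this choice.

Let $w$ be good for $g\in\mathcal A$. Then $g_w\in\mathcal A$. The function $8|z-z_0|^2-g_w(z)$ attains its minimum $\mu_w(g)\in[-2,2]$ at the point $z_w(g):=z_0+\nabla g_w/16$, which lies in $B[z_0,1/16]$.

Put $\eta_j:=j^2m^{-j}$, and take $j$ so large that $\eta_j\le1/2$. Choose a net $\mathcal N_j\subset\mathcal A$ of mesh $\frac12\eta_jr_j^{1+\beta}$ for the supremum norm on $B$, with at most $e^{cj}$ elements. Let the $\theta_w$ with $|w|=j$ be independent and uniformly distributed on $[-3,3]$. Each $g\in\mathcal N_j$ has at least $m^j$ good words of length $j$. The probability that none of them satisfies

$$\eta_j\le\theta_w+\mu_w(g)\le2\eta_j \tag{3.11}$$

is at most $(1-\eta_j/6)^{m^j}\le e^{-j^2/6}$. For large $j$ we have $e^{cj-j^2/6}<1$. We can thus fix the $\theta_w$ so that every $g\in\mathcal N_j$ has a good word satisfying (3.11).

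Given $\tilde g\in\mathcal A$, take a nearest $g\in\mathcal N_j$ and such a word $w$, and put $u_j:=x_w+r_jz_w(g)$. By (3.10) and (3.11), $f-\tilde g\ge\frac12\eta_jr_j^{1+\beta}>0$ on $B[u_j,r_j/16]$. Also,

$$(f-\tilde g)(u_j)\le3\eta_jr_j^{1+\beta}\le3j^2r_j^{1+\beta+\sigma}.\qquad\square$$

## 4. Main results

We begin with cones having nonempty interior. The linear part of the perturbation may be confined to a $q$-dimensional subspace $W$. The case $q=0$ perturbs only the right-hand side, and $q=n$ gives (1.2). Put

$$F_{p,t}:=F-(\langle p,\cdot\rangle+t)e_0,\qquad s:=n-1-(q+1)\alpha .$$

**Theorem 4.1.** *Let $e_0\in\operatorname{int}(C)$, $0\le\alpha<1$, and let $F:\mathbb R^n\to Y$ be $\alpha$-subsmooth. The following hold for almost every $(p,t)\in W\times\mathbb R$.*

*(i) If $s\le0$, then $F_{p,t}$ has a stable error bound at every solution.*

*(ii) If $s>0$, then $F_{p,t}$ has a stable error bound at every solution outside an $\mathcal H^s$-null set. At every solution, it has an error bound of each order $\gamma<1/(n-q\alpha)$.*

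*Proof.* By Proposition 3.2, $\phi_F$ is $\alpha$-subsmooth. The set in Proposition 3.5(i), formed with $\phi=\phi_F$, is $\Sigma(F_{p,t})$. The assertions on stable error bounds now follow from Proposition 3.3. The last assertion follows from Proposition 3.5(ii) and Lemma 2.1. □

The condition $s\le0$, the dimension $s$ and the exponent $1/(n-q\alpha)$ are all optimal. One differentiable function shows this for all $(p,t)$ at once.

**Theorem 4.2.** *Let $e_0\in\operatorname{int}(C)$, $0\le\alpha<1$ and $s>0$. There is $F:\mathbb R^n\to Y$ of class $c^{1,\alpha}$ such that the following hold for every $(p,t)\in W\times\mathbb R$.*

*(i) The solutions at which $F_{p,t}$ has no error bound form a set of Hausdorff dimension at least $s$.*

*(ii) For each $\gamma>1/(n-q\alpha)$, there is a solution at which $F_{p,t}$ has no error bound of order $\gamma$.*

*Proof.* Choose pairs $(\beta_i,\sigma_i)$ satisfying (3.5), with $\beta_i>\alpha$, $\beta_i\to\alpha$ and $\sigma_i\to s$. Let $f^{(i)}\in C^{1,\beta_i}$ be the corresponding functions of Proposition 3.7, with $\omega_j=r_j^{\beta_i}$. Fix a unit vector $v$ and put

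$$F(x):=\sum_{i\ge1}i^2f^{(i)}(x-3iv)\,e_0 .$$

The sum is locally finite, so $F\in c^{1,\alpha}$. Given $(p,t)$, the function $g^{(i)}:=i^{-2}(\langle p,\cdot+3iv\rangle+t)$ belongs to $\mathcal A$ for large $i$, and

$$\phi_{F_{p,t}}(x+3iv)=i^2\big(f^{(i)}-g^{(i)}\big)(x)\qquad\forall x\in B.$$

Consider the translates by $3iv$ of the points $u_j$ in Proposition 3.7(i). Their distance from the solution set is at least $r_j/16$, while their residual is $o(r_j)$. Their limit is therefore a solution without an error bound. Such solutions form a set of dimension at least $\sigma_i$ for all large $i$, which proves (i).

Likewise, a cluster point of the translated sequence in Proposition 3.7(ii) is a solution without an error bound of any order $\gamma>1/(1+\beta_i+\sigma_i)$. Since $1+\beta_i+\sigma_i\to n-q\alpha$, this proves (ii). □

Taking $q=n$ proves (1.3). Taking $q=0$ and $n\ge2$ shows that, if only the right-hand side is perturbed, the typical exponent is $1/n$ for every $\alpha<1$.

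We next allow $C$ to have empty interior, so that (CIE) may contain equations. For $k=k(C)\le n$, put

$$\nu:=n-\max\{1,k\}.$$

**Theorem 4.3.** *Let $k\le n$, $0\le\alpha<1$, and let $F:\mathbb R^n\to Y$ be $\alpha$-subsmooth. For almost every affine map $\ell:\mathbb R^n\to E$, the set $\Sigma(F-\ell)$ is $(\nu-(\nu+2)\alpha)$-negligible. In particular, if*

$$\alpha\ge\frac{\nu}{\nu+2},$$

*then, for almost every $\ell$, the function $F-\ell$ has a stable error bound at every solution.*

*Proof.* The case $k=0$ was settled in the proof of Theorem 4.1, so let $k\ge1$. Write $H=H_F$, $\phi=\phi_F$ and $s':=\nu-(\nu+2)\alpha$. The perturbation replaces $H(x)$ by $H(x)-Tx-b$, and $\phi(x)$ by $\phi(x)-\langle p,x\rangle-t$.

The set $\{(\ell,x):x\in\Sigma(F-\ell)\}$ is closed. So, for compact $K$, nonemptiness of $\Sigma(F-\ell)\cap K$ is a closed condition on $\ell$, and the Hausdorff content of this set is upper semicontinuous in $\ell$. The exceptional set of parameters is therefore Borel. The same reasoning justifies each use of Fubini's theorem below.

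*Step 1: degenerate equations.* Let

$$\Sigma_1(T,b):=\{x:\ H(x)=Tx+b,\ \ \nabla H(x)-T\text{ is not onto}\}.$$

Restrict $x$ and $T$ to compact sets. By Proposition 3.2, the oscillation of $\nabla H$ on each relevant $r$-cube is at most some $\delta_r=o(r^\alpha)$. If $\Sigma_1(T,b)$ meets $Q$, then the matrix $A:=\nabla H(c_Q)-T$ satisfies $|A^\top\mu|\le\delta_r$ for some unit vector $\mu$. So one row of $A$ is within $\sqrt k\,\delta_r$ of the span of the other $k-1$ rows. The matrices $T$ with this property have measure at most $c\,\delta_r^{\,n-k+1}$.

Fix such $T$ and $\mu$. For $x\in Q$,

$$H(x)-Tx=H(c_Q)-Tc_Q+A(x-c_Q)+O(r\delta_r).$$

Thus $b$ lies in a ball of radius $cr$ and in a slab of width $cr\delta_r$ orthogonal to $\mu$. These vectors $b$ have measure at most $cr^k\delta_r$. Summing over the $O(r^{-n})$ cubes gives

$$c\,r^{k-n}\delta_r^{\,n-k+2}=o(r^{-s'}).$$

By Lemma 2.2 and exhaustion, $\Sigma_1(T,b)$ is $s'$-negligible for almost every $(T,b)$. This finishes the proof if $C=\{0\}$.

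*Step 2: the remaining singular solutions.* Fix $(T,b)$. The set

$$\mathcal M:=\{x:H(x)=Tx+b\}\setminus\Sigma_1(T,b)$$

is a $\nu$-dimensional manifold. At a singular solution in $\mathcal M$, the multiplier $\lambda$ in (3.2) is positive, so $\phi(x)=\langle p,x\rangle+t$. If $\nu=0$, then $\mathcal M$ is countable, and there is no such solution for almost every $(p,t)$.

Let $\nu\ge1$. Cover $\mathcal M$ by countably many graphs. After a permutation of coordinates, each is parametrized by $\chi(z)=(z,\zeta(z))$, with $z$ in an open subset of $\mathbb R^\nu$. The map $\chi$ is of class $c^{1,\alpha}$, because $\nabla\zeta$ is a smooth function of $\nabla H\circ\chi$. Split $p=(p',p'')$ accordingly, fix $p''$, and put

$$\psi(z):=\phi(\chi(z))-\langle p'',\zeta(z)\rangle,\qquad D(z):=\nabla\chi(z)^\top\big(\partial\phi(\chi(z))-(0,p'')\big).$$

Combine (3.1) for $\phi$ with the expansion $\chi(u)-\chi(z)=\nabla\chi(z)(u-z)+o(|u-z|^{1+\alpha})$. This gives, locally uniformly,

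$$\langle z^*,u-z\rangle\le\psi(u)-\psi(z)+o(|u-z|^{1+\alpha})\qquad\forall z^*\in D(z).$$

Hence $D(z)\subset\partial\psi(z)$, and the chain rule gives the reverse inclusion. So $\partial\psi=D$ and $\psi$ is $\alpha$-subsmooth.

Suppose $\chi(z)$ is singular for $F-\ell$. Multiply (3.2) by $\nabla\chi(z)^\top$ and use $(\nabla H(\chi(z))-T)\nabla\chi(z)=0$. We obtain

$$p'\in\partial\psi(z),\qquad\psi(z)=\langle p',z\rangle+t .$$

By Proposition 3.5(i) in $\mathbb R^\nu$, these points $z$ form a $(\nu-1-(\nu+1)\alpha)$-negligible set for almost every $(p',t)$. This exponent is less than $s'$. Fubini's theorem now proves the first assertion, and Proposition 3.3 gives the second. □

**Remark.** If $k>n$, the inequality is typically infeasible. For finite $k$, this holds because $H_F(\mathbb R^n)$ is null in $\mathbb R^k$. For $k=\infty$, we use the result of [5] that $k(C)<\infty$ whenever $K+C$ has an interior point for some compact $K$. It shows that $F(\mathbb R^n)+C$ is meagre in $Y$.

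Below the threshold, error bounds can fail throughout a neighbourhood of the data, even when nonlinear perturbations are admitted. Consider the following condition:

**(S)** Either $k\ge1$, or $\operatorname{bd}(C)$ is a $C^2$ hypersurface near at least one of its points.

It holds for nonnegative orthants, second-order cones, semidefinite cones, the zero cone and their finite products.

**Theorem 4.4.** *Let $k\le n$, $0<\beta<\nu/(\nu+2)$ and $0<\sigma<\nu-(\nu+2)\beta$. There are $F\in C^{1,\beta}(\mathbb R^n,Y)$ and $\delta>0$ with the following property. For every $P\in C^{1,\beta}(\mathbb R^n,E)$ with $\|P\|_{1,\beta}<\delta$, the solutions at which $F+P$ has no error bound form a set of Hausdorff dimension at least $\sigma$. Under (S), $P$ may take values in the whole of $Y$.*

*Proof.* Apply Proposition 3.7 in $\mathbb R^{\nu+1}$, with $W=\mathbb R^{\nu+1}$ and $\omega_j=r_j^\beta$, to obtain $f$. The class $\mathcal G$ then contains every function with sufficiently small $C^{1,\beta}$ norm on $B$.

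Suppose first that $k=0$, so that $\nu+1=n$. Take $y_0\in\operatorname{bd}(-C)$ and $F:=y_0+fe_0$. Then

$$\phi_{F+P}=f-g,\qquad g:=-\xi(y_0+P).$$

If $P$ is $E$-valued, then $P=-ge_0$. Under (S), choose $y_0$ where the boundary is $C^2$. Since $e_0$ is transversal to the boundary, the implicit function theorem shows that $\xi$ is $C^2$ near $y_0$. In both cases $g\in\mathcal G$ for small $\delta$. Proposition 3.7(i) and Lemma 2.1 give the assertion.

Now let $k\ge1$. Write $x=(z,\zeta)\in\mathbb R^{\nu+1}\times\mathbb R^{k-1}$, and put

$$F(z,\zeta):=f(z)e_1+\sum_{i=1}^{k-1}\zeta_ie_{i+1}-e_0 .$$

For small $\delta$ we have $\phi_{F+P}<0$ on $B[0,2]$. Write $\pi\circ P=(P_1,P_2)$, with values in $\mathbb R\times\mathbb R^{k-1}$. On $B[0,2]$ the perturbed inequality is equivalent to

$$f(z)+P_1(z,\zeta)=0,\qquad\zeta+P_2(z,\zeta)=0 .$$

For $|z|\le1$, the contraction principle gives a unique solution $\zeta(z)$ of the second equation in the unit ball. It satisfies $|\zeta(z)|\le c\delta$ and

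$$\nabla\zeta=-(I+\nabla_\zeta P_2)^{-1}\nabla_zP_2 .$$

So its $C^{1,\beta}$ norm is at most $c\delta$, and $g(z):=-P_1(z,\zeta(z))$ belongs to $\mathcal G$ for small $\delta$.

Let $\bar z\in K_g$, and take $u_j\to\bar z$ as in Proposition 3.7(i). By (3.8) and the uniqueness of $\zeta(z)$, no solution lies within $r_j/16$ of $(u_j,\zeta(u_j))$. The residual at this point is $O(r_j^{1+\beta})$. Thus $(\bar z,\zeta(\bar z))$ is a solution without an error bound. These solutions project onto $K_g$, which proves the dimension estimate. □

**Corollary 4.5.** *Let $k\le n$.*

*(i) For $0\le\alpha<1$, the following statements are equivalent.*

- *(a) $\alpha\ge\nu/(\nu+2)$.*
- *(b) For every $\alpha$-subsmooth $F:\mathbb R^n\to Y$ and almost every affine $\ell:\mathbb R^n\to E$, the function $F-\ell$ has a stable error bound at every solution.*
- *(c) For every $F$ of class $c^{1,\alpha}$, there is a dense set of such $\ell$ for which $F-\ell$ has an error bound at every solution.*

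*(ii) Assume (S), let $0<\beta\le1$, and give $C^{1,\beta}(\mathbb R^n,Y)$ the topology of $C^{1,\beta}$ convergence on balls. If $\beta>\nu/(\nu+2)$, the maps with a stable error bound at every solution are dense. If $\beta<\nu/(\nu+2)$, even the maps with an error bound at every solution are not dense.*

*Proof.* Theorem 4.3 gives (a)⇒(b), and (b)⇒(c) is clear. If (a) fails, Theorem 4.4 with $\alpha<\beta<\nu/(\nu+2)$ contradicts (c). Part (ii) follows from Theorem 4.3 with $\alpha=\nu/(\nu+2)$ and from Theorem 4.4. □

For $Y=\mathbb R^k$ and $C=\{0\}$, the same proof gives the critical Hölder exponent in the transversality theorem. For $1\le k\le n$, the maps having $0$ as a regular value are dense in $C^{1,\beta}(\mathbb R^n,\mathbb R^k)$ when $\beta>(n-k)/(n-k+2)$. They are not dense when $\beta$ is smaller than this number.

One might hope to make error bounds typical for subsmooth data by choosing a better law for the random perturbation. The next theorem rules this out for all laws on $C^1(\mathbb R^n)$. This space carries the topology of locally uniform convergence of functions and gradients.

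**Theorem 4.6.** *Let $n\ge2$ and let $\mathbb P$ be a Borel probability measure on $C^1(\mathbb R^n)$. There is $f\in C^1(\mathbb R^n)$ such that, for $\mathbb P$-almost every $g$, the inequality $f-g\le0$ has a solution without an error bound.*

*Proof.* Take $W=\mathbb R^n$, any pair satisfying (3.5), and the data of Lemma 3.6. First let $\mathcal K\subset C^1(B)$ be compact. After multiplying $\mathcal K$ by a positive constant, we may assume $|g|\le1$ and $|\nabla g|\le\varepsilon_0/2$ for all $g\in\mathcal K$. The numbers

$$\kappa_j:=\sup\{|\nabla g(x)-\nabla g(u)|:\ g\in\mathcal K,\ |x-u|\le r_j\}$$

are at most $\varepsilon_0$ and decrease to $0$. Put $\omega_0=1$ and $\omega_{j+1}:=\max\{\rho^\beta\omega_j,\ \kappa_{j+1}/\varepsilon_0\}$. Then (3.7) holds and $\mathcal K\subset\mathcal G$. Apply Proposition 3.7(i) and undo the scaling. We obtain a $C^1$ function supported in $B$ that has the required property for every $g\in\mathcal K$.

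Since $C^1(\mathbb R^n)$ is a Polish space, it has compact subsets $\mathcal K_i$ with $\mathbb P(\mathcal K_i)\to1$. Fix a unit vector $v$. Carry out the construction above on the ball $B[3iv,1]$, for the restrictions of the members of $\mathcal K_i$, and let $f$ be the sum of the resulting functions. □

The threshold $(n-1)/(n+1)$ tends to $1$ as $n\to\infty$. In infinite dimensions, even a Lipschitz gradient is not enough.

**Proposition 4.7.** *Let $X$ be a separable infinite-dimensional Hilbert space. There are $f:X\to\mathbb R$ with Lipschitz gradient and $\delta>0$ such that, for every $g\in C^{1,1}(X)$ with $\|g\|_{1,1}<\delta$, the inequality $f-g\le0$ has a solution without an error bound.*

*Proof.* Take $W=X$, $\beta=1$, $\rho=1/20$ and $\omega_j=r_j$. Let $(8a_i)$ be an orthonormal sequence, and let $(\ell_i)$ be dense in $\mathcal A$. The $a_i$ are more than $3\rho$ apart, and each $\ell\in\mathcal A$ satisfies (3.6) for some $i$. Radial cut-off functions give a function $b_0$ as in Step 2 of the proof of Proposition 3.7, with bounded first and second derivatives. Steps 1 and 2 of that proof apply with $m=1$ and all $\theta_w=0$.

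At any point, at most one $f_j$ has a nonzero second derivative, because the earlier terms are affine on each $B_w$. So by (3.9), $\nabla f$ is Lipschitz. For small $\delta$ we have $g\in\mathcal G$, and there is an infinite chain of words good for $g$. The corresponding balls have a common point. By (3.10), as in Step 3, this point is a solution without an error bound. □

Three questions are not decided here. The threshold is exact for the scale of Definition 3.1, but Corollary 4.5(ii) leaves open the Hölder space with $\beta=\nu/(\nu+2)$. We do not know whether the supremum in the first line of (1.3) is attained. Finally, we have determined the typical Hölder exponent below the threshold only for cones with nonempty interior.
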